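# The worst node in collaborative likelihood-ratio estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $N$ nodes of a graph observes samples from two distributions, and the nodes estimate their likelihood-ratios jointly through a Laplacian penalty in a kernel space. The known guarantees for this method, GRULSIF, concern the error averaged over the nodes. We ask how much of the error can fall on a single node. If collaboration were a form of averaging, a maximum principle would bound the squared bias at every node by a constant times the largest divergence in the network. We show that no such principle holds, and we determine what replaces it. When the covariance operators of the nodes agree within a factor $\kappa$, the largest amplification over all graphs and kernels is, up to absolute constants,
$$\sum_{j=1}^N j^{-2\sqrt\kappa/(1+\kappa)}.$$
This is logarithmic in $N$ for homogeneous nodes and a power of $N$ for every $\kappa>1$. The order is attained with the Gaussian kernel, at a node whose two distributions are equal. We also identify exactly which moments of the node-level bias remain bounded, prove a finite-sample bound for all nodes simultaneously, and give a variant of the method whose amplification is logarithmic.

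**Keywords:** likelihood-ratio estimation, graph regularization, multitask learning, kernel methods, maximum principle, negative transfer.

## 1 Introduction

Two-sample testing, change-point detection and importance weighting all compare two distributions that are known only through samples. Likelihood-ratio estimation (LRE) serves the three tasks at once. It fits the ratio of the densities directly and computes a divergence from the fit (Nguyen et al., 2010; Yamada et al., 2011; Sugiyama et al., 2012).

De la Concha et al. (2022) extended LRE to networks. Each node has its own pair of distributions, and their method, GRULSIF, fits all the ratios in one reproducing kernel Hilbert space (RKHS) with a penalty that pulls adjacent nodes together. The nodes may be heterogeneous: their ratios should be similar, but their distributions need not be. The guarantee for GRULSIF, like the multitask bounds behind it (Maurer, 2006; Yousefi et al., 2018), controls the average error. Its applications, however, aim to locate the individual nodes where a change occurred (de la Concha et al., 2023, 2024). An average bound leaves room for one node whose error is $N$ times the mean.

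One might expect this room to go unused. For scalar parameters, Laplacian smoothing replaces each value by a convex combination of the values (Feldman et al., 2014), so it obeys a maximum principle. This suggests our question: *if every node has changed only a little, how large a change can collaboration attribute to a node that has not changed at all?*

Our main contribution is an answer that is sharp up to absolute constants. If the covariance operators agree within a fixed factor $\kappa>1$, the squared bias can be amplified by a factor of order
$$N^{\theta},\qquad \theta=\frac{(\sqrt\kappa-1)^2}{\kappa+1},$$
and by no more. Neither extreme of collaboration shows the effect: the factor is at most $1$ without edges and at most $\kappa$ under complete pooling. The effect arises because different eigendirections of the kernel are averaged over neighborhoods of different sizes. Heterogeneity couples these directions, so an error can pass from one scale to the next and grow at each step.

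Earlier work covers several neighboring situations. With identical covariances, Laplacian multitask learning is a graph filter (Nassif et al., 2020). A single matrix-weighted average can leave the convex hull of its inputs (Chamberlain and Leamer, 1976), and a single covariate shift can amplify misspecification by the density ratio (Amortila et al., 2024). Under our assumption these one-step effects cost only a factor $\kappa$. Task-wise bounds exist for other estimators, which use unsquared penalties. Duan and Wang (2023) treat well-conditioned losses, and Kim (2026) removes the eigenvalue condition by measuring the penalty in each task's covariance norm. For the Laplacian estimator with ill-conditioned heterogeneous covariances, we know of no general bound on the amplification beyond the factor $N$.

The proofs borrow from analysis. Higher integrability up to an exponent fixed by an ellipticity ratio goes back to Meyers (1963). Our critical exponent has the same algebraic form as the $L^p$-dissipativity criterion of Cialdea and Maz'ya (2006) for a different class of systems, and we follow the strategy of testing an equation against a nonlinear function of its solution. The usual test function fails here, and its replacement is the main new tool. For $\kappa=1$, the upper bounds are a form of the vector-valued inequalities of Stein (1970). The lower bound uses an extremal martingale in the spirit of Burkholder (1984).

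***Organization of the paper.*** Sec. 2 defines the amplification factor. Sec. 3 develops the inequality that replaces the maximum principle, and Sec. 4 gives the resulting guarantees. Sec. 5 discusses their use in practice. Sec. 6 presents the scenarios that establish the lower bounds. Proofs are in the appendices.

## 2 Preliminaries and problem statement

***General notations.*** The graph has nodes $V=\{1,\dots,N\}$ with $N\ge2$, symmetric weights $W_{uv}\ge0$, and combinatorial Laplacian $\mathcal L$. Bold letters denote families indexed by $V$, on which $N\times N$ matrices act through the node index. The kernel $K$ is bounded, with separable RKHS $\mathbb H$ and feature map $\varphi$. Unmarked inner products and norms are those of $\mathbb H$ or $\mathbb H^N$, or Euclidean ones for vectors. The symbols $C,C_0,C_1,\dots$ and $c$ denote positive absolute constants.

### 2.1 Problem statement

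Node $v$ has two densities $p_v,q_v$ with respect to Lebesgue or counting measure. It observes $n$ pairs $(x_{v,i},x'_{v,i})$ with these marginals. For $\alpha\in[0,1)$, define
$$p_v^\alpha=(1-\alpha)p_v+\alpha q_v,\qquad r_v=\frac{q_v}{p_v^\alpha},\qquad \mathrm{PE}_v=\tfrac12\|r_v-1\|_v^2,$$
where $\|\cdot\|_v$ is the norm of $L^2(p^\alpha_v)$. We assume that the Pearson divergence $\mathrm{PE}_v$ is finite, which is automatic for $\alpha>0$.

A fitted ratio $f$ gives the variational approximation
$$\mathbb E_{q_v}f-\tfrac12\|f\|_v^2-\tfrac12=\mathrm{PE}_v-\tfrac12\|f-r_v\|_v^2 .$$
Thus $\|f-r_v\|_v^2$ measures the error in both the ratio and the divergence. We study its maximum over the nodes.

### 2.2 Important notions for GRULSIF

Let $\Sigma_v=\mathbb E_{p_v^\alpha}[\varphi\otimes\varphi]$, and define
$$\hat\Sigma_v=\frac1n\sum_{i=1}^n\big[(1-\alpha)\varphi(x_{v,i})^{\otimes2}+\alpha\varphi(x'_{v,i})^{\otimes2}\big],\qquad \hat m_v=\frac1n\sum_{i=1}^n\varphi(x'_{v,i}).$$
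For penalization constants $\lambda,\gamma>0$, put $A=N\lambda(\mathcal L+\gamma I)$ and $\rho=N\lambda\gamma$. The GRULSIF estimator is the solution of
$$\hat\Sigma_v\hat f_v+(A\hat{\mathbf f})_v=\hat m_v,\qquad v\in V.\tag{1}$$
The case $W=0$ is called POOL.

As $n\to\infty$ with $\lambda,\gamma$ fixed, $\hat{\mathbf f}$ converges to $T\mathbf r$, where the linear smoother $T$ is defined for $h_v\in L^2(p_v^\alpha)$ by
$$T\mathbf h=\operatorname*{argmin}_{\mathbf f\in\mathbb H^N}\ \sum_v\|f_v-h_v\|_v^2+\langle\mathbf f,A\mathbf f\rangle.\tag{2}$$
The bias splits as
$$T\mathbf r-\mathbf r=(T\mathbf 1-\mathbf 1)+(T-I)(\mathbf r-\mathbf 1).\tag{3}$$
The first term is present even when nothing changes. If $1\in\mathbb H$, it vanishes as $\gamma\to0$. The second term is the bias caused by the changes. Comparing with $\mathbf f=0$ in (2) shows that its average squared norm is at most twice the average divergence, on any graph.

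### 2.3 Important notions for heterogeneity

**Assumption 1.** *There are a positive self-adjoint operator $\Sigma$ and a number $\kappa\ge1$ such that $\Sigma\preceq\Sigma_v\preceq\kappa\Sigma$ for all $v$.*

No lower bound on eigenvalues is imposed. If $p_u^\alpha\le\kappa p_v^\alpha$ for all $u,v$, the assumption holds for every kernel, with $\Sigma$ the covariance operator of the measure $\min_vp_v^\alpha$.

The *amplification factor* is
$$\mathrm{Amp}(N,\kappa)=\sup\ \frac{\max_v\|(T\mathbf h)_v\|_v^2}{\max_v\|h_v\|_v^2}.$$
The supremum is over graphs on $N$ nodes, kernels, penalization constants, distributions satisfying Assumption 1, and $\mathbf h\ne0$. A maximum principle would say that $\mathrm{Amp}\le1$. Throughout,
$$\sigma=\frac{2\sqrt\kappa}{1+\kappa},\qquad\theta=1-\sigma,\qquad \tau=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\sqrt{1-\sigma^2}}{\sigma},\qquad H_N=\sum_{j=1}^Nj^{-\sigma}.$$

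## 3 A substitute for the maximum principle

We use a setting that covers both (1) and (2). Let $S$ and $S_v$ be bounded positive self-adjoint operators on $\mathbb H$ with $S\preceq S_v\preceq\kappa S$. Write $(f,g)_0=\langle f,Sg\rangle$ and $(f,g)_v=\langle f,S_vg\rangle$, with seminorms $|\cdot|_0$ and $|\cdot|_v$. Let $Q$ be a graph Laplacian plus a nonnegative multiple of the identity. Suppose that, for every $v$,
$$S_vf_v+(Q\mathbf f)_v=y_v,\qquad |\langle y_v,g\rangle|\le\beta_v|g|_v\quad\text{for all }g\in\mathbb H.\tag{4}$$

### A) A test map for two geometries

The standard way to bound high moments is to pair (4) with a power of the norm of $f_v$ times $f_v$. Here two norms compete. The graph term has a useful sign if the test map is monotone in $\mathbb H$, whereas the error is measured in $|\cdot|_0$. The map $f\mapsto|f|_0^{2k-2}f$ need not be monotone in $\mathbb H$ when $S$ is ill-conditioned.

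We instead integrate along the semigroup of $S$. For a continuous nondecreasing $w:[0,\infty)\to[0,\infty)$, let
$$\Phi(f)=\int_0^\infty w\big(\langle f,Se^{-tS}f\rangle\big)\,Se^{-tS}f\,dt.\tag{5}$$
Denote by $\bar w(a)$ and $s(a)$ the mean and standard deviation of $w(U)$, for $U$ uniform on $[0,a]$.

**Lemma 1.** *The integral (5) converges, and $\langle\Phi(f)-\Phi(g),f-g\rangle\ge0$ for all $f,g$. If $|f|_0=0$, then $\Phi(f)=0$. If $a=|f|_0^2>0$, then*
$$\Phi(f)=\bar w(a)f+z,\qquad (f,z)_0=0,\qquad |z|_0\le s(a)|f|_0.$$

The resulting bound on the angle between $f$ and $\Phi(f)$ does not depend on the spectrum of $S$.

### B) Removing the graph

Monotonicity lets us discard the graph term in (4). What remains involves only scalars.

**Lemma 2.** *Under (4), let $a_v=|f_v|_0^2$ and $F_v=|f_v|_v$. Summing over the nodes with $a_v>0$,*
$$\sum_v\big[\bar w(a_v)-\tau s(a_v)\big]F_v^2\le\sum_v\big[\bar w(a_v)+(2\tau+1)s(a_v)\big]F_v\beta_v.\tag{6}$$

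### C) Moments and maximum

For $w(a)=a^{k-1}$, the bracket on the left of (6) is positive exactly when $k\theta<1$. Truncating $w$ at the critical power $k=1/\theta$ then isolates the largest node.

**Proposition 3.** *Under (4), the following hold.*

1. *If $k\ge1$ and $k\theta<1$, then*
$$\Big(\sum_v|f_v|_v^{2k}\Big)^{1/k}\le\frac{320\,k}{(1-k\theta)^2}\Big(\sum_v\beta_v^{2k}\Big)^{1/k}.$$
2. $\max_v|f_v|_v^2\le C_0H_N\max_v\beta_v^2$.

## 4 Node-level guarantees

The main result states that both parts of Proposition 3 are sharp for GRULSIF.

**Theorem 4.** *For all $N\ge2$ and $\kappa\ge1$,*
$$\frac{H_N}{200}\le\mathrm{Amp}(N,\kappa)\le C_0H_N.$$
*Moreover, for $k\ge1$, there is a finite $C_{k,\kappa}$ such that*
$$\sum_v\|(T\mathbf h)_v\|_v^{2k}\le C_{k,\kappa}\sum_v\|h_v\|_v^{2k}$$
*for all $N$ and all instances satisfying Assumption 1 if and only if $k\theta<1$.*

Appendix A proves the upper bounds, and Sec. 6 supplies the lower bounds. Together with (3), the theorem gives, at every node,
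$$\|(T\mathbf r)_v-r_v\|_v^2\le2\|(T\mathbf 1)_v-1\|_v^2+CH_N\max_u\mathrm{PE}_u.$$

| Heterogeneity $\kappa$ | $1$ | $2$ | $4$ | $9$ | $49$ |
|---|---|---|---|---|---|
| Order of $\mathrm{Amp}$ | $\log N$ | $N^{0.057\ldots}$ | $N^{1/5}$ | $N^{2/5}$ | $N^{18/25}$ |
| Critical moment $1/\theta$ | $\infty$ | $17.48\ldots$ | $5$ | $5/2$ | $25/18$ |

**Table 1.** The cost of heterogeneity at the worst node.

We next turn to the estimator itself.

**Assumption 2.** *The $nN$ observed pairs are independent, and identically distributed within each node. The kernel satisfies $K(x,x)\le1$. Each $r_v$ belongs to $\mathbb H$, with $\|r_v\|\le b$.*

These are the sampling, boundedness and well-specification conditions of de la Concha et al. (2022), with the norm bound placed on each node. Let $\mu_i$ be the eigenvalues of $\Sigma$, and take $S_v=\Sigma_v+\rho I$. The variance and the bias are measured by
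$$d_{\max}=\max_v\sum_i\mu_i\big[(\mu_iI+A)^{-1}\big]_{vv},\qquad
\mathcal B^2=\inf_{\mathbf g\in\mathbb H^N}\max_v\Big\{|r_v-g_v|_v^2+\|S_v^{-1/2}(A\mathbf g)_v\|^2\Big\}.$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Let $\eta\in(0,1)$ and $L_\eta=\log(2nN/\eta)$. If $n\rho\ge CH_NL_\eta$, then with probability at least $1-\eta$,*
$$\max_v\|\hat f_v-r_v\|_v^2\le C\Big(H_N\mathcal B^2+\kappa^2b^2\,\frac{d_{\max}L_\eta}{n}+\frac{b^2L_\eta^2}{n^2\rho}\Big).$$

The proof is in Appendix B. The quantity $\mathcal B$ is small when $\mathbf r$ is uniformly close to a family that varies slowly over the graph. For example, if $1\in\mathbb H$ and $\|1\|\le b$, the choice $\mathbf g=\mathbf 1$ gives $\mathcal B^2\le2\max_v\mathrm{PE}_v+5\rho b^2$.

Only the bias is multiplied by $H_N$, and the leading noise term keeps the benefit of collaboration. Without edges, $d_{\max}$ is the single-node effective dimension $\sum_i\mu_i/(\mu_i+\rho)$. On a connected graph it tends to $1/N$ times that value as the weights grow. The factor $H_N$ in the bias term cannot be reduced, as one sees by taking $\gamma$ small and then $n\to\infty$ in Theorem 7. We do not claim that the condition on $n\rho$ is optimal.

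## 5 Practical consequences

Proposition 3 is deterministic, so it also applies to the computed estimates. Put $\hat S_v=\hat\Sigma_v+\rho I$, and let $\hat f_v^{\,\circ}=\hat S_v^{-1}\hat m_v$ be the POOL estimate. Equation (1) reads
$$\hat S_v(\hat f_v-\hat f_v^{\,\circ})+N\lambda(\mathcal L\hat{\mathbf f})_v=0.\tag{7}$$
GRULSIF thus smooths the output of POOL, with each node using its own metric. Define the *equalized* estimator $\tilde{\mathbf f}$ by keeping $\hat{\mathbf f}^\circ$ and replacing $\hat S_v$ in (7) by the average $\bar S=N^{-1}\sum_u\hat S_u$.

**Corollary 6.** *Suppose $S\preceq\hat S_v\preceq\kappa S$ for some $S$ and all $v$, and define $|\cdot|_v$ through $\hat S_v$. For any $g\in\mathbb H$, let $\varepsilon=\max_v|\hat f_v^{\,\circ}-g|_v$. Then*
$$\max_v|\hat f_v-g|_v^2\le C_0H_N\,\varepsilon^2,\qquad \max_v|\tilde f_v-g|_v^2\le C_0\kappa^2\log(eN)\,\varepsilon^2.$$

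The graph and the penalization constants may depend on the data. The first bound also holds at any stationary point when each squared edge difference is replaced by $\chi(\|f_u-f_v\|^2)$, with $\chi$ differentiable and nondecreasing. Indeed, such a point solves (7) with the nonnegative weights $W_{uv}\chi'(\|f_u-f_v\|^2)$.

The second bound shows that the polynomial growth comes from mixing node-specific metrics. In an eigenbasis of $\bar S$, the equalized estimator decouples into scalar Laplacian systems. We do not analyze its variance here.

## 6 Extremal scenarios

Both scenarios are constructed analytically, in Appendix C, for any $\alpha\in[0,1)$. Write $\mathrm{PE}_{\max}=\max_v\mathrm{PE}_v$.

***A star with an unchanged center.*** The first scenario attains the upper bound, even under the stronger condition of comparable densities.

**Theorem 7.** *Let $N\ge2$ and $\kappa\ge1$, and take $K(x,x')=e^{-\|x-x'\|^2/2}$ and $\lambda=1/N$. There are a weighted star with center $1$ and finitely supported distributions on some $\mathbb R^d$, with $p_u^\alpha\le\kappa p_v^\alpha$ for all $u,v$, $p_1=q_1$ and $\mathrm{PE}_{\max}>0$, such that the following hold for all sufficiently small $\gamma$.*

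1. *Both $\|(T\mathbf r)_1-r_1\|_1^2$ and $\|(T(\mathbf r-\mathbf 1))_1\|_1^2$ are at least $H_N\,\mathrm{PE}_{\max}/100$.*
2. *For every $j\le N/4$, $\ \|(T(\mathbf r-\mathbf 1))_j\|_j^2\ge\sigma(N/j)^\theta\,\mathrm{PE}_{\max}/100$.*

By (3), the average squared bias in this scenario is $O(\mathrm{PE}_{\max})$. A validation score averaged over the nodes therefore gives no warning about the center.

***An unweighted path.*** The star uses a high dimension and weights of very different sizes. Polynomial growth requires neither.

**Proposition 8.** *Let $\kappa>1$ and $N\ge N_0(\kappa)$. Consider the unweighted path on $N$ nodes, with $K(x,x')=1+\langle x,x'\rangle$ and $\lambda=1/N$. There are distributions satisfying Assumption 1, with each $p_v^\alpha$ uniform on an ellipsoid in dimension $d\le\log_2N$, such that for all sufficiently small $\gamma$,*
$$\max_v\|(T\mathbf r)_v-r_v\|_v^2\ge N^{c\theta}\,\mathrm{PE}_{\max}>0.$$

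## 7 Conclusions

Collaboration never amplifies the average squared bias caused by the changes. At a single node it can amplify it by a factor of order $H_N$, and by no more. Any fixed amount of heterogeneity makes this factor polynomial in the size of the network, while smoothing in a common metric brings it back to a logarithm. The upper bounds use only (4), so they apply equally to Laplacian-regularized multitask regression.

Our formula is a worst case over graphs. The exact exponent on a given family, such as paths or grids, remains open. So does the question of whether the equalized estimator retains the full variance reduction of Theorem 5.

## Appendix A. Upper bounds on the amplification

### A.1 Lemmata before Proposition 3

**Proof of Lemma 1.** Put $a_t=\langle f,Se^{-tS}f\rangle$. This function decreases from $a=|f|_0^2$ to $0$, and $-a_t'=\langle f,S^2e^{-tS}f\rangle$. Define
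$$\psi(x)=\int_0^\infty w(a_t)\,xe^{-tx}\,dt\in[0,w(a)].$$
By the spectral theorem and dominated convergence, (5) converges as an improper integral to $\psi(S)f$. It vanishes if $a=0$, since then $Sf=0$.

Let $\Psi(a)=\int_0^aw$, which is convex and nondecreasing. For each $t$, the integrand of (5) is half the gradient of the convex function $f\mapsto\Psi(\langle f,Se^{-tS}f\rangle)$. Each integrand is therefore monotone, and so is $\Phi$.

Let $\pi$ be the measure on $(0,\infty)$ defined by $\int\chi\,d\pi=\langle f,S\chi(S)f\rangle$. Then $\int xe^{-tx}d\pi(x)=-a_t'$, and
$$(f,\Phi(f))_0=\int\psi\,d\pi=\int_0^\infty w(a_t)(-a_t')\,dt=a\,\bar w(a).$$
For $x>0$, the measure $xe^{-tx}dt$ is a probability measure. Jensen's inequality gives
$$|\Phi(f)|_0^2=\int\psi^2d\pi\le\int_0^\infty w(a_t)^2(-a_t')\,dt=a\big(\bar w(a)^2+s(a)^2\big).$$
The two displays yield the stated decomposition. ∎

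**Proof of Lemma 2.** Let $Q$ have edge weights $\omega_{uv}\ge0$ and identity coefficient $\omega_0\ge0$. By Lemma 1,
$$\sum_v\langle(Q\mathbf f)_v,\Phi(f_v)\rangle=\tfrac12\sum_{u,v}\omega_{uv}\langle f_u-f_v,\Phi(f_u)-\Phi(f_v)\rangle+\omega_0\sum_v\langle f_v,\Phi(f_v)\rangle\ge0.$$
Pairing (4) with $\Phi(f_v)$ thus gives
$$\sum_v(f_v,\Phi(f_v))_v\le\sum_v\beta_v|\Phi(f_v)|_v.$$

Fix $v$ with $a_v>0$, and write $\Phi(f_v)=\bar wf_v+z$ as in Lemma 1. We have $|z|_v\le\sqrt\kappa\,sF_v$ and $\sqrt\kappa\le2\tau+1$, which gives the right side of (6).

For the left side, it suffices to show $|(f_v,z)_v|\le\tau sF_v^2$. This is a form of Wielandt's inequality (Horn and Johnson, 2013), which we verify. Assume $|z|_0>0$, since otherwise the claim is trivial. Let $M$ be the matrix of $(\cdot,\cdot)_v$ in the basis $f_v/|f_v|_0,\ z/|z|_0$. Then $I\preceq M\preceq\kappa I$, so $(M-I)(\kappa I-M)\succeq0$. Its first diagonal entry gives
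$$M_{12}^2\le(M_{11}-1)(\kappa-M_{11})=\tau^2M_{11}^2-(M_{11}/\sigma-\sqrt\kappa)^2\le\tau^2M_{11}^2.$$
Hence $|(f_v,z)_v|\le\tau M_{11}|f_v|_0|z|_0\le\tau sF_v^2$. ∎

### A.2 Proof of Proposition 3

We use $a_v\le F_v^2\le\kappa a_v$ and $\kappa^\sigma\le\exp(2\log\kappa/\sqrt\kappa)\le e^{4/e}<5$. Nodes with $a_v=0$ are omitted from sums involving $a_v$.

***First point.*** Take $w(a)=ka^{k-1}$. Then
$$\bar w(a)=a^{k-1},\qquad s(a)=t_ka^{k-1},\qquad t_k=\frac{k-1}{\sqrt{2k-1}}.$$
The ratio $t_k^2/k=\frac{k-1}{k}\cdot\frac{k-1}{2k-1}$ increases with $k$, and $\tau t_{1/\theta}=1$ when $\theta>0$. Hence $\tau t_k\le\sqrt{k\theta}$ whenever $k\theta\le1$, which is also true for $\theta=0$.

It follows that $1-\tau t_k\ge(1-k\theta)/2$ and $1+(2\tau+1)t_k\le3+t_k\le4\sqrt k$. Lemma 2 gives
$$Z_k:=\sum_va_v^{k-1}F_v^2\le D_k\sum_va_v^{k-1}F_v\beta_v,\qquad D_k=\frac{8\sqrt k}{1-k\theta}.\tag{8}$$
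By Cauchy–Schwarz, Hölder and $\sum_va_v^k\le Z_k$,
$$Z_k\le D_k^2\sum_va_v^{k-1}\beta_v^2\le D_k^2\,Z_k^{1-1/k}\Big(\sum_v\beta_v^{2k}\Big)^{1/k}.$$
Finally, $\sum_vF_v^{2k}\le\kappa^{k-1}Z_k$ and $\kappa^{1-1/k}\le\kappa^\sigma<5$. This proves the first point.

***Second point.*** By scaling, we may take all $\beta_v=1$. Lemma 2 with $w\equiv1$ gives $\sum_vF_v^2\le\sum_vF_v$, so $\sum_vF_v^2\le N$. Suppose for now that $\theta>0$, and set $k=1/\theta$. We first bound the right side of (6) at this critical power, and then truncate the weight.

Let $Y_l=\sum_va_v^{l-1}F_v$. For $1\le l\le3/2$, Hölder's inequality gives $Y_l\le\sum_vF_v^{2l-1}\le N$. For $3/2\le l\le k$, inequality (8) gives
$$Y_l\le Z_{l-1/2}\le D_{l-1/2}Y_{l-1/2}.$$
We iterate $m=\lfloor2k\rfloor-2$ times, using $D_{k-j/2}\le16k^{3/2}/j$, and obtain
$$Y_k\le N(8\sqrt k)^m\frac{(2k)^m}{m!}\le N(64e^2k)^k.\tag{9}$$

Now fix a node $o$ with $a_o>0$. Put $a_*=a_o/2$ and $w(a)=\min(a,a_*)^{k-1}$. For $a\le a_*$, we have $\bar w(a)=\tau s(a)$. For $a>a_*$, integration gives, with $x=a_*/a$,
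$$\bar w(a)=a_*^{k-1}(1-\sigma x),\qquad s(a)^2=a_*^{2k-2}\sigma^2x\Big(\frac2{1+\sigma}-x\Big).$$
Since $\tau^2\sigma^2=1-\sigma^2$,
$$\bar w(a)^2-\tau^2s(a)^2=a_*^{2k-2}(1-x)^2.$$
Every bracket on the left of (6) is therefore nonnegative. At $o$, where $x=1/2$, it is at least $a_*^{k-1}/8$. Every bracket on the right is at most $3\bar w+s\le4a_v^{k-1}$. Hence $a_*^{k-1}F_o^2\le32Y_k$. Using $a_*\ge F_o^2/(2\kappa)$ and (9),
$$F_o^2\le32^\theta(2\kappa)^\sigma\,64e^2\,\frac{N^\theta}{\theta}\le C\,\frac{N^\theta}\theta.\tag{10}$$

It remains to compare with $H_N$. If $\theta\log N\ge1$, then $H_N\ge(N^\theta-1)/\theta\ge N^\theta/(2\theta)$. If $0\le\theta\log N<1$ and $N\ge3$, enlarge $\kappa$ until $\theta=1/\log N$. This preserves the hypothesis, so (10) gives $F_o^2\le Ce\log N$, and $\log N\le H_N$ for every $\kappa$. For $N=2$, use $F_o^2\le N$. ∎

### A.3 Proofs of Theorem 4 and Corollary 6

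**Proof of Theorem 4.** The normal equations of (2) have the form (4), with $S_v=\Sigma_v$, $Q=A$, $y_v=\mathbb E_{p_v^\alpha}[h_v\varphi]$ and $\beta_v=\|h_v\|_v$. Proposition 3 gives both upper bounds.

For the lower bounds, take $\mathbf h=\mathbf r-\mathbf 1$ in Theorem 7, so that $\max_v\|h_v\|_v^2=2\,\mathrm{PE}_{\max}$. Its first point gives $\mathrm{Amp}\ge H_N/200$. If $k\theta\ge1$, then $N^{-1}\sum_{j\le N/4}(N/j)^{k\theta}\to\infty$, so its second point rules out a finite $C_{k,\kappa}$. ∎

**Proof of Corollary 6.** Since $\mathcal L$ annihilates constant families, $(\hat f_v-g)_v$ solves (4) with $Q=N\lambda\mathcal L$ and $y_v=\hat S_v(\hat f_v^{\,\circ}-g)$. This gives the first bound. For the second, apply Proposition 3 with all operators equal to $\bar S$, so that the harmonic sum is at most $\log(eN)$. Then use $\kappa^{-1}\bar S\preceq\hat S_v\preceq\kappa\bar S$. ∎

## Appendix B. The finite-sample guarantee

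### B.1 Auxiliary results

We use two forms of Bernstein's inequality.

*Operators (Hsu et al., 2012).* Let $X_1,\dots,X_n$ be iid centered symmetric matrices with $\|X_i\|\le U$, $\|\mathbb EX_i^2\|\le\nu$ and $\operatorname{tr}\mathbb EX_i^2\le\nu D$. For $t>0$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|>\sqrt{\frac{2\nu t}n}+\frac{Ut}{3n}\Big)\le\frac{2Dt}{e^t-t-1}.$$
The bound is dimension-free and extends to compact operators by finite-dimensional compression.

*Vectors (Pinelis, 1994).* Let $Y_i$ be independent centered vectors in a separable Hilbert space, with $\|Y_i\|\le U$ and $\sum_i\mathbb E\|Y_i\|^2\le\nu$. Then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\nu+2Ux/3}\Big).$$

### B.2 Proof of Theorem 5

Let $\boldsymbol\Sigma$, $\mathbf S$ and $\boldsymbol\Delta$ be block diagonal, with blocks $\Sigma_v$, $S_v$ and $\Delta_v=\hat\Sigma_v-\Sigma_v$. Put $R=(\boldsymbol\Sigma+A)^{-1}=(\mathbf S+N\lambda\mathcal L)^{-1}$ and $|\mathbf f|_\infty=\max_v|f_v|_v$. Proposition 3, with $S=\Sigma+\rho I$, gives
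$$|R\mathbf y|_\infty\le\Gamma\max_v\|S_v^{-1/2}y_v\|,\qquad\Gamma=\sqrt{C_0H_N},\tag{11}$$
and we may assume $\Gamma\ge1$. With $\xi_v=\hat m_v-\hat\Sigma_vr_v$, equation (1) shows that the error $\mathbf e=\hat{\mathbf f}-\mathbf r$ satisfies
$$\mathbf e=-RA\mathbf r-R\boldsymbol\Delta\mathbf e+R\boldsymbol\xi.\tag{12}$$

***First term.*** For any $\mathbf g$,
$$RA\mathbf r=RA\mathbf g+(\mathbf r-\mathbf g)-R\boldsymbol\Sigma(\mathbf r-\mathbf g).$$
Since $\|S_v^{-1/2}\Sigma_vf\|\le|f|_v$, inequality (11) gives $|RA\mathbf r|_\infty\le3\Gamma\mathcal B$.

***Second term.*** The operator $S_v^{-1/2}\Delta_vS_v^{-1/2}$ is an average of $n$ iid operators $X_i$. Each is a positive operator of norm at most $1/\rho$ minus its mean $S_v^{-1}\Sigma_v$. Thus $\|X_i\|\le1/\rho$ and $\mathbb EX_i^2\preceq\rho^{-1}S_v^{-1}\Sigma_v$, whose trace is at most $\rho^{-2}\le n/\rho$.

Apply the operator inequality with $U=\nu=1/\rho$ and $D=n$, and take a union bound. With probability at least $1-\eta/2$,
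$$\max_v\|S_v^{-1/2}\Delta_vS_v^{-1/2}\|\le C_1\sqrt{L_\eta/(n\rho)}\le1/(2\Gamma).$$
On this event, (11) gives $|R\boldsymbol\Delta\mathbf e|_\infty\le|\mathbf e|_\infty/2$.

***Third term.*** We have $\xi_u=n^{-1}\sum_j\xi_{u,j}$, with independent centered summands
$$\xi_{u,j}=\big(1-\alpha r_u(x'_{u,j})\big)\varphi(x'_{u,j})-(1-\alpha)r_u(x_{u,j})\varphi(x_{u,j}).$$
Almost surely $0\le\alpha r_u\le1$ and $0\le r_u\le b$. Also $b\ge1$, because $r_u$ has mean one under $p_u^\alpha$. Hence $\|\xi_{u,j}\|\le2b$, and
$$\mathbb E\langle\xi_{u,j},g\rangle^2\le2\mathbb E_{q_u}g^2+2b^2(1-\alpha)\mathbb E_{p_u}g^2\le4b^2\|g\|_u^2.$$
Since $R\preceq\mathbf S^{-1}\preceq\rho^{-1}I$, the blocks of $R$ satisfy $|R_{vu}\xi_{u,j}|_v\le2b/\sqrt\rho$.

To bound the variance, let $(\phi_i)$ be an orthonormal eigenbasis of $\Sigma$, and let $\delta_v$ be the indicator vector of $v$. From $S_v\preceq\kappa(\Sigma+\rho I)$,
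$$\sum_u\mathbb E|R_{vu}\xi_{u,1}|_v^2\le4\kappa b^2\sum_i(\mu_i+\rho)\,\|\boldsymbol\Sigma^{1/2}R(\delta_v\otimes\phi_i)\|^2.\tag{13}$$
Put $\mathbf z=(\mu_iI+A)^{-1}\delta_v\otimes\phi_i$ and $\mathbf D=\boldsymbol\Sigma-I\otimes\Sigma$. Then $R(\delta_v\otimes\phi_i)=\mathbf z-R\mathbf D\mathbf z$. As $0\preceq\mathbf D\preceq\boldsymbol\Sigma\preceq R^{-1}$, we have $\|\boldsymbol\Sigma^{1/2}R\mathbf D\mathbf z\|\le\|\boldsymbol\Sigma^{1/2}\mathbf z\|$. Moreover, $A\succeq\rho I$ gives
$$\|\boldsymbol\Sigma^{1/2}\mathbf z\|^2\le\kappa\mu_i\big[(\mu_iI+A)^{-2}\big]_{vv}\le\frac{\kappa\mu_i}{\mu_i+\rho}\big[(\mu_iI+A)^{-1}\big]_{vv}.$$
So (13) is at most $16\kappa^2b^2d_{\max}$. By the vector inequality and a union bound, with probability at least $1-\eta/2$,
$$|R\boldsymbol\xi|_\infty^2\le C\Big(\frac{\kappa^2b^2d_{\max}L_\eta}n+\frac{b^2L_\eta^2}{n^2\rho}\Big).$$
Insert the three bounds into (12), absorb the second into the left side, and use $\|\cdot\|_v\le|\cdot|_v$. ∎

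## Appendix C. Construction of the scenarios

It suffices to specify $p_v^\alpha$ and $r_v$, subject to $\int r_vp_v^\alpha=1$ and $|r_v-1|\le1-\alpha$ on the support. They then come from the densities $q_v=r_vp_v^\alpha$ and $p_v=(1-\alpha r_v)p_v^\alpha/(1-\alpha)$.

### C.1 A lemma before Theorem 7

The core of the example is a martingale whose second moment grows although a weighted sum of its values is deterministic. Its time runs from $m$ down to $1$.

**Lemma 9.** *For each $m\ge1$, there is a finite probability space $\Omega_m$ with $\sigma$-fields $\mathcal F_1\supset\dots\supset\mathcal F_m$, where $\mathcal F_1$ contains all subsets, and with $\mathcal F_j$-measurable variables $g_j$ and $M_j\in[\kappa^{-1/2},\kappa^{1/2}]$, such that:*

1. *$\mathbb E[g_1\mid\mathcal F_j]=g_j$ and $\mathbb Eg_1=1$.*
2. *$\sum_{j\le m}M_jg_j$ equals a constant $\ell_m\in[m,2m]$.*
3. *$\mathbb E[M_1g_1^2]\ge m^\theta/4$, and $\mathbb E[M_jg_j^2]\ge\sigma(m/j)^\theta/4$ for all $j\le m$.*

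**Proof.** Let $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\theta=2\delta^2/(1+\delta^2)$ and $\sigma\le1-\delta^2$. Put $\ell_1=1$. Given $\ell_j\ge1$, let $u_j$ be the larger root of
$$u^2+\delta^2=\ell_j(u+\delta^2),\tag{14}$$
and put $\ell_{j+1}=u_j+1$. Comparing the two sides at $u=\ell_j$ and at $u=\ell_j+\delta^2$ shows that $\ell_j\le u_j\le\ell_j+\delta^2$. Consequently $j\le\ell_j\le u_j\le(1+\delta^2)j$. Note that $u_1=1$.

Starting from $z_m=1$, define
$$z_j=z_{j+1}\frac{u_j+\delta\epsilon_{j+1}}{\ell_j},\qquad g_j=z_j(1+\delta\epsilon_j),\qquad M_j=\frac{1-\delta\epsilon_j}{1+\delta\epsilon_j}.$$
Here $\epsilon_1=0$, and $\epsilon_m,\dots,\epsilon_2$ are random signs drawn in that order, the first being fair. Let $\mathcal F_j$ be generated by $\epsilon_j,\dots,\epsilon_m$, and discard outcomes of probability zero. For $j<m$, the variable $z_j$ is positive and $\mathcal F_{j+1}$-measurable.

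***First point.*** For $2\le j<m$, choose the conditional law of $\epsilon_j$ so that $\mathbb E[g_j\mid\mathcal F_{j+1}]=g_{j+1}$. This is possible provided
$$1-\delta\le\frac{\ell_j(1+\delta\epsilon_{j+1})}{u_j+\delta\epsilon_{j+1}}\le1+\delta.$$
For $\epsilon_{j+1}=1$, this follows from $\ell_j\le u_j+\delta\le\ell_j(1+2\delta)$. For $\epsilon_{j+1}=-1$, it follows from $\ell_j(1-\delta)\le u_j-\delta\le\ell_j$. Finally, $g_1=z_1=g_2$ when $m\ge2$, and $\mathbb Eg_m=1$.

***Second point.*** We have $M_1g_1=\ell_1z_1$, and
$$M_{j+1}g_{j+1}=z_{j+1}(1-\delta\epsilon_{j+1})=\ell_{j+1}z_{j+1}-\ell_jz_j.$$
The sum telescopes to $\ell_m$.

***Third point.*** We show by downward induction that $\delta\,\mathbb E[\epsilon_jz_j^2]=0$. This holds at $j=m$. If it holds at $j+1$, then
$$\mathbb Ez_j^2=\frac{u_j^2+\delta^2}{\ell_j^2}\,\mathbb Ez_{j+1}^2,\qquad\mathbb E[z_jg_j]=\mathbb E[z_jg_{j+1}]=\frac{u_j+\delta^2}{\ell_j}\,\mathbb Ez_{j+1}^2.$$
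These two quantities are equal by (14), and their difference is $\delta\,\mathbb E[\epsilon_jz_j^2]$. This completes the induction, and it also gives
$$\frac{\mathbb Ez_j^2}{\mathbb Ez_{j+1}^2}=\frac{(1+\delta^2/u_j)^2}{1+\delta^2/u_j^2}\ge\frac{1+\theta/j}{1+j^{-2}}\ge\frac{(1+1/j)^\theta}{1+j^{-2}}.$$
Since $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$, we obtain $\mathbb Ez_j^2\ge(m/j)^\theta/4$. It remains to note that $M_jg_j^2=z_j^2(1-\delta^2\epsilon_j^2)$. ∎

### C.2 Proof of Theorem 7

***Superposing the scales.*** Let $\Omega$ be the disjoint union of the spaces $\Omega_m$ over $m=1,2,4,\dots$ with $m\le N/2$. Let $\nu$ be the sum of their probability measures. On the block $\Omega_m$, define $g_j,M_j,h_j$ for all $j\le N$ as follows:

- For $j\le m$, take $g_j,M_j$ from Lemma 9, and $h_j=0$.
- For $m<j\le2m$, take $g_j=M_j=1$ and $h_j=1+\ell_m/m$.
- For $j>2m$, take $g_j=h_j=0$ and $M_j=1$.

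Let $P_j$ act on this block as $\mathbb E[\,\cdot\mid\mathcal F_j]$, as the expectation, and as zero in the three respective cases. These are decreasing orthogonal projections of $L^2(\nu)$, with $P_1=I$. Set $P_{N+1}=0$. With $y_j=M_j(g_j-h_j)$, Lemma 9 gives
$$g_j=P_jg_1,\qquad P_jy_j=y_j,\qquad\sum_jy_j=0.\tag{15}$$

We have $h_1=0$. Each $h_j$ is bounded by $3$ and supported on at most one block, so $\int M_jh_j^2\,d\nu\le9$. Grouping the terms of $H_N$ dyadically gives $H_N\le4\sum_mm^\theta$, and the largest $m$ exceeds $N/4$. Therefore
$$\int M_1g_1^2\,d\nu\ge\frac{H_N}{16},\qquad\int M_jg_j^2\,d\nu\ge\frac\sigma{16}\Big(\frac Nj\Big)^\theta\quad(j\le N/4).\tag{16}$$

***A limiting problem.*** The family $\mathbf g$ is the unique minimizer of
$$J(\mathbf f)=\sum_j\int M_j(f_j-h_j)^2d\nu\quad\text{subject to}\quad P_j(f_j-f_1)=0\ \text{ for all }j.$$
Indeed, $\mathbf g$ is feasible and $J$ is strictly convex. For every feasible $\mathbf f$, (15) gives the first-order condition $\sum_j\int y_jf_j\,d\nu=\sum_j\int y_jf_1\,d\nu=0$.

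We replace the constraints by penalties. For $R>1$, define
$$\mathcal Q_R(f)=\sum_{i=1}^NR^{2i}\|(P_i-P_{i+1})f\|_{L^2(\nu)}^2,\qquad J_R(\mathbf f)=J(\mathbf f)+\sum_{j\ge2}R^{1-2j}\mathcal Q_R(f_j-f_1).$$
The penalty terms with $i\ge j$ have weight at least $R$ and vanish at $\mathbf g$. The others have weight at most $1/R$. The minimizer $\mathbf f^R$ of $J_R$ thus satisfies
$$J(\mathbf f^R)+R\sum_j\|P_j(f_j^R-f_1^R)\|^2_{L^2(\nu)}\le J(\mathbf g)+O(1/R).$$
It is bounded as $R\to\infty$, and each limit point is feasible with value at most $J(\mathbf g)$. Hence $\mathbf f^R\to\mathbf g$.

***Realization with the Gaussian kernel.*** The form $\mathcal Q_R$ is positive definite. Write $\mathcal Q_R(f)=f^\top G^{-1}f$, where $G$ is the Gram matrix of linearly independent vectors $(x_a)_{a\in\Omega}$ in $\mathbb R^{|\Omega|}$. Let $Z=(\kappa^{1/2}+\kappa^{-1/2})\nu(\Omega)$. For $s>0$, define
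$$p_j^\alpha(\pm sx_a)=\frac{M_j(a)\nu(a)}{2Z},\qquad p_j^\alpha(0)=1-\frac1Z\int M_j\,d\nu.$$
Both $M_j(a)$ and $Zp_j^\alpha(0)/\nu(\Omega)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Thus $p_u^\alpha\le\kappa p_v^\alpha$ for all $u,v$.

Identify $f\in\mathbb R^\Omega$ with the odd function that equals $f(a)$ at $sx_a$. Its squared node norm is $Z^{-1}\int M_jf^2d\nu$. The Gaussian Gram matrix of the support is invertible and acts on odd functions as $2G_s$, where
$$(G_s)_{ab}=e^{-s^2(\|x_a\|^2+\|x_b\|^2)/2}\sinh(s^2G_{ab}).$$
The minimal interpolant of $f$ therefore has squared $\mathbb H$-norm $f^\top G_s^{-1}f$. Moreover, $s^2G_s^{-1}\to G^{-1}$ as $s\to0$.

Take the star with weights $W_{1j}=s^2R^{1-2j}/Z$. By the representer theorem, $T\mathbf h$ consists of minimal interpolants. By symmetry and uniqueness, they are odd. On odd functions, $Z$ times the objective (2) converges to $J_R$ as $\gamma\to0$ and then $s\to0$. The minimizer of a positive definite quadratic depends continuously on its coefficients. We can thus fix $R$ and then $s$ so that $T\mathbf h$ is as close to $\mathbf g$ as we wish on the support, for all small $\gamma$. Since the constant $1$ can be interpolated, also $T\mathbf 1\to\mathbf 1$ on the support as $\gamma\to0$.

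Finally, set $r_j=1+th_j$ with $t=(1-\alpha)/3$. These ratios are admissible because $h_j$ is odd and $p_j^\alpha$ is even. We have $p_1=q_1$ and $0<\mathrm{PE}_{\max}\le9t^2/(2Z)$. In the limit, (16) gives both points with the constant $1/72$. They therefore hold with $1/100$ for a sufficiently close approximation. ∎

### C.3 Proof of Proposition 8

Let $d$ be the largest integer with $2^{d+1}+1\le N$, so that $2^d\ge N/4$. Label the path by consecutive integers that include $[-2^d,2^d]$. Put $s=\frac{\kappa-1}{2(\kappa+1)}\le\frac12$, and note that $4s^2=1-\sigma^2\ge\theta$.

Fix a smooth function $\phi$, supported in $[-1,1]$, with $\phi(0)=\phi''(0)=1$. Fix an integer $L\ge1$ such that $\phi\ge1/2$ on $[-2^{-L},2^{-L}]$. For $\zeta\in(0,1]$ and $1\le i\le d$, define
$$a_i^2=(1+\zeta)^{d-i},\qquad g_i(v)=a_i\phi(v/2^i),\qquad y_i=-4^i\mathcal Lg_i.$$
By Taylor's formula, $|y_i(v)-g_i(v)|\le Ca_i(|v|+1)2^{-i}$. Both $y_i(v)$ and $g_i(v)$ vanish when $|v|>2^i$.

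For $|v|\le2^d$, let $i_0\ge1$ be the least index with $2^{i_0}\ge|v|$. The vectors $g(v),y(v)\in\mathbb R^d$ satisfy
$$\|y(v)-g(v)\|^2\le Ca_{i_0}^2\le C2^L\Big(1+\zeta\sum_{i\ge i_0+L}a_i^2\Big)\le C_2^2\big(1+4\zeta\|g(v)\|^2\big),$$
where $C_2\ge1$ depends only on $\phi$. Choose $\zeta=s^2/(4C_2^2)$. At every node we can then write $y(v)-g(v)=e+e'$, with $\|e\|\le s\|g(v)\|$ and $\|e'\|\le C_2$.

A suitable multiple $E_v$ of a reflection or of the identity is symmetric, has norm at most $s$, and maps $g(v)$ to $e$. Put $M_v=I+E_v$ and $h(v)=-M_v^{-1}e'$. Then
$$M_v\big(g(v)-h(v)\big)=y(v),\qquad\|h(v)\|\le2C_2.\tag{17}$$

Let $D=\operatorname{diag}(2^{-i})$. Let $p_v^\alpha$ be the law of $DM_v^{1/2}U$, where $U$ is uniform on the centered ball with identity covariance. For $f(x)=f_0+\langle D^{-1}u,x\rangle$,
$$\|f\|^2=f_0^2+\sum_i4^iu_i^2,\qquad\|f\|_v^2=f_0^2+u^\top M_vu.$$
Assumption 1 holds because $(1+s)/(1-s)\le\kappa$.

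Set $r_v(x)=1+t\langle D^{-1}h(v),x\rangle$, which is admissible for small $t>0$. The equations (17) are the normal equations of (2) at $\gamma=0$. Hence $(T\mathbf r)_v\to1+t\langle D^{-1}g(v),\cdot\rangle$ as $\gamma\to0$, and $h\ne0$ because $g\ne0$.

We have $0<\mathrm{PE}_{\max}\le3C_2^2t^2$ and $\|g(0)\|^2\ge(1+\zeta)^{d-1}\ge(N/8)^\zeta$. For large $N$, the limiting squared error at node $0$ is at least $\frac12t^2(\|g(0)\|-2C_2)^2$, which exceeds $N^{\zeta/2}\,\mathrm{PE}_{\max}$. Since $\zeta\ge\theta/(16C_2^2)$, the claim follows. ∎

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

G. Chamberlain and E. E. Leamer. Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society B*, 38, 1976.

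A. Cialdea and V. Maz'ya. Criteria for the $L^p$-dissipativity of systems of second order differential equations. *Ricerche di Matematica*, 55, 2006.

A. de la Concha, N. Vayatis, and A. Kalogeratos. Collaborative likelihood-ratio estimation over graphs. arXiv:2205.14461, 2022.

A. de la Concha, A. Kalogeratos, and N. Vayatis. Online centralized non-parametric change-point detection via graph-based likelihood-ratio estimation. arXiv:2301.03011, 2023.

A. de la Concha, N. Vayatis, and A. Kalogeratos. Collaborative non-parametric two-sample testing. arXiv:2402.05715, 2024.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023.

S. Feldman, M. R. Gupta, and B. A. Frigyik. Revisiting Stein's paradox: multi-task averaging. *JMLR*, 15, 2014.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17, 2012.

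S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

A. Maurer. The Rademacher complexity of linear transformation classes. *COLT*, 2006.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17, 1963.

R. Nassif, S. Vlaski, C. Richard, and A. H. Sayed. Learning over multitask graphs, Part II: performance analysis. *IEEE Open Journal of Signal Processing*, 1, 2020.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

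M. Sugiyama, T. Suzuki, and T. Kanamori. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

M. Yamada, T. Suzuki, T. Kanamori, H. Hachiya, and M. Sugiyama. Relative density-ratio estimation for robust distribution comparison. *NeurIPS*, 2011.

N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, and G. C. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR*, 19, 2018.
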